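# On certified learning rates for Nyström subsampling in unsupervised domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known learning rates for Nyström subsampling under covariate shift depend on the smoothness of the regression function and on the Radon–Nikodym derivative, neither of which is available in practice. We construct a Nyström algorithm that returns an approximant together with computable bounds on its error, in the target $L_2$-norm and in the kernel norm. The approximant adapts to the smoothness and needs no estimate of the derivative. The bounds are valid under an arbitrary covariate shift. For every kernel and every pair of marginal distributions, their overhead matches a lower bound up to a constant and an explicit subsampling term. This determines which learning rates can be confirmed from the data. In particular, the $L_2$-rates for the smoothness class of Myleiko and Solodky can be confirmed under a $p$-th moment bound on the derivative if and only if $p\ge5/2$.

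*2020 Mathematics Subject Classification:* 62G08, 62G15, 65J20, 68Q32.

*Key words:* unsupervised domain adaptation, Nyström subsampling, source condition, balancing principle, a posteriori error bound, minimax optimality.

## 1 Introduction

Kernel methods become expensive on large samples, because the kernel matrix has a quadratic number of entries. Nyström subsampling avoids this cost by working in the span of a few kernel sections [18]. We study it in unsupervised domain adaptation. There the error of a predictor cannot be measured on a validation set, since the domain of interest supplies no labels.

Let labeled pairs $(x_i,y_i)$ be drawn from a source distribution $\rho(y|x)\rho_S(x)$. The target distribution is $q(x,y)=\rho(y|x)\rho_T(x)$, and only unlabeled inputs from $\rho_T$ are observed. The common factor $\rho(y|x)$ expresses the covariate shift assumption. For the squared loss the best predictor is $f_q(x)=\int y\,d\rho(y|x)$, and the excess target risk of $f$ equals $\|f-f_q\|^2_{L_{2,\rho_T}}$.

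Our starting point is Theorem 5.1 of Myleiko and Solodky [14], which builds on [6]. It assumes a source condition on $f_q$ with a known index function $\varphi$ from a class $\mathcal F_{1/2}$. The members of this class are operator monotone and satisfy $cu\le\varphi(u)\le R\sqrt u$. The derivative $\beta=d\rho_T/d\rho_S$ must be bounded and satisfy a source condition too, and it is estimated from additional samples of sizes $m_\beta,n_\beta$. Apart from confidence factors, the errors in $L_{2,\rho_T}$ and in the kernel norm are then of the orders $\sqrt\lambda\varphi(\lambda)$ and $\varphi(\lambda)$, where
$$\lambda=\theta^{-1}\Big(n^{-1/2}+m^{-1/2}+\varphi\big(\theta^{-1}(m_\beta^{-1/2}+n_\beta^{-1/2})\big)\Big),\qquad\theta(u)=u\varphi(u).\tag{1.1}$$
Here $n$ and $m$ are the sizes of the labeled and the target samples. Without $\varphi$, one can neither choose $\lambda$ nor evaluate the bound.

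We strengthen this a priori statement to an a posteriori one. Of the smoothness, our algorithm knows only the constant $R$, and it knows nothing about $\beta$. It attains the rates above without the last term in (1.1), and it outputs numbers that bound its two errors with a prescribed confidence. We also show that the size of these numbers is optimal.

Section 2 contains the setting and the tools. Section 3 constructs the approximant and derives its learning rates. Section 4 gives a lower bound for all a posteriori error estimates. Section 5 constructs estimates that attain this bound and discusses their cost.

## 2 Problem setting

Let $\mathsf K$ be a continuous kernel on a subset $X$ of a Euclidean space, with reproducing kernel Hilbert space $\mathcal H_{\mathsf K}$ and sections $\mathsf K_x$. The kernel and the outputs are bounded, and we scale them so that $\mathsf K(x,x)\le1$ and $|y|\le1$.

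The norms of $\mathcal H_{\mathsf K}$, $L_{2,\rho_T}$ and $L_{2,\rho_S}$ are written $\|\cdot\|_{\mathsf K}$, $\|\cdot\|_T$ and $\|\cdot\|_S$. For operators, $\|\cdot\|_r$ is the Schatten norm, $\|\cdot\|=\|\cdot\|_\infty$, and $H_+$ is the positive part of a self-adjoint $H$. For $N\ge0$ we put $|h|_N^2=\langle Nh,h\rangle_{\mathsf K}$. For a finite measure $\pi$ let $L_\pi=\int\mathsf K_x\otimes\mathsf K_x\,d\pi$, and abbreviate $L_T=L_{\rho_T}$, $L_S=L_{\rho_S}$.

We write the size of the labeled sample as $3n$ and divide it into blocks $0,1,2$ of $n$ pairs each. An independent target sample has $m$ inputs. The corresponding empirical operators are $\hat L_0,\hat L_1,\hat L_2$ and $\hat L_T$.

The standing assumption is the source condition
$$f_q=\varphi(L_T)\mu_q,\qquad\|\mu_q\|_{\mathsf K}\le1,\qquad\varphi(u)\le R\sqrt u,\tag{2.1}$$
where $\varphi$ is continuous and strictly increasing on $[0,1]$, with $\varphi(0)=0$. We require neither operator monotonicity nor an upper limit on the smoothness. Condition (2.1) implies
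$$f_q\in\mathcal B_R:=\{L_T^{1/2}\mu:\ \|\mu\|_{\mathsf K}\le R\}.$$

Two more conditions are used only to express results as powers of $n$. The algorithm does not use them. For some $p\in(1,\infty]$, $b\ge1$, $\gamma\in(0,1]$ and $c_0\ge1$,
$$\int\beta^p\,d\rho_S\le b^{p-1}\qquad(\beta\le b\ \text{ if }p=\infty),\tag{2.2}$$
$$\#\{\text{eigenvalues of }L_T\text{ greater than }u\}\le c_0u^{-\gamma},\qquad0<u\le1.\tag{2.3}$$
Since $\operatorname{tr}L_T\le1$, condition (2.3) always holds with $\gamma=c_0=1$. Put
$$\kappa=\frac1{p-1},\qquad\tau_r=\kappa+\gamma\Big(\frac1r-\kappa\Big)_+,\quad r=1,2.$$

**The Nyström space.** Fix $\delta\in(0,1)$ and put $t=\log(32/\delta)$. Choose $k\le\min\{n,m\}$ such that
$$\eta:=\frac{30\,(t+\log(16k))}{k}\le n^{-1/2}.\tag{2.4}$$
Thus $k$ of order $\sqrt n\log(n/\delta)$ suffices. Let $V$ be spanned by the sections at the first $k$ inputs of block $0$ and at the first $k$ target inputs. Let $P$ be the orthogonal projection onto $V$, and let $A=P\hat L_TP$, regarded as an operator on $V$.

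**Proposition 2.1.** *Let $z_1,\dots,z_l$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|z_1\|^2\le1$ and $\|z_1\|^2\le B$, where $B\ge1$. Let $\Sigma=\mathbb E\,z_1\otimes z_1$, and let $\hat\Sigma$ be its empirical version. For $0<a\le1$, with probability at least $1-16a^{-1}e^{-la/(10B)}$,*
$$\Sigma\le2\hat\Sigma+a,\qquad\hat\Sigma\le2\Sigma+a.$$

*Proof.* We use [19, Theorem 7.7.1]. It states that for independent centered Hermitian matrices $Y_j\le L$ with $\sum\mathbb EY_j^2\le\Xi$, and for $u\ge\|\Xi\|^{1/2}+L/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum Y_j\Big)\ge u\Big)\le4\,\frac{\operatorname{tr}\Xi}{\|\Xi\|}\exp\Big(-\frac{u^2/2}{\|\Xi\|+Lu/3}\Big).$$
Put $v=B/(la)$. We may assume $v\le1/10$, since otherwise the claim is empty. In finite dimension take
$$Y_j=\pm l^{-1}(\Sigma+a)^{-1/2}(z_j\otimes z_j-\Sigma)(\Sigma+a)^{-1/2},$$
padded with one zero row and column. Then $L=v$ and $\Xi=v\Sigma(\Sigma+a)^{-1}\oplus v$ are admissible, with $\|\Xi\|=v$ and $\operatorname{tr}\Xi\le2v/a$. The choice $u=1/2$ gives $\pm(\hat\Sigma-\Sigma)\le(\Sigma+a)/2$ with the stated probability.

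In general, compress to increasing finite-dimensional subspaces with dense union. The events on which the two asserted inequalities hold decrease to the required event. □

Apply the proposition with $a=\eta/3$ to the two sets of $k$ centers, to the three blocks and to the target sample. The operator $I-P$ annihilates the sections at the centers. Also apply McDiarmid's inequality to $\|L_T-\hat L_T\|_2$, which has mean at most $m^{-1/2}$ and differences at most $\sqrt2/m$. We obtain an event $\mathcal E$ of probability at least $1-7e^{-t}$, determined by the inputs, on which
$$\|L^{1/2}(I-P)\|^2\le\eta\ \text{ for }L=L_S,L_T,\hat L_T,\hat L_0,\hat L_1,\hat L_2,\qquad\|L_T-\hat L_T\|\le\epsilon:=\frac{1+\sqrt t}{\sqrt m}.\tag{2.5}$$
Throughout, $\star$ stands for $T$ or $\mathsf K$. On $\mathcal E$,
$$\|(I-P)f_q\|_\star\le R\eta_\star,\qquad\text{where }\ \eta_T=n^{-1/2},\quad\eta_{\mathsf K}=\sqrt\eta.\tag{2.6}$$

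**Preliminary approximants.** For each block $i$ define, on $V$,
$$W_i=(I+nP\hat L_iP)^{-1},\qquad\bar f_i=W_i\sum_{j\in\text{block }i}y_jP\mathsf K_{x_j}.$$
Substituting $y_j=f_q(x_j)+\varepsilon_j$ gives
$$\bar f_i=Pf_q+W_i^{1/2}(\zeta_i+\xi_i),\tag{2.7}$$
where
$$\zeta_i=W_i^{1/2}\big(nP\hat L_i(I-P)f_q-Pf_q\big),\qquad\xi_i=W_i^{1/2}\sum_j\varepsilon_jP\mathsf K_{x_j}.$$
We have $\|\sqrt n\,W_i^{1/2}P\hat L_i^{1/2}\|\le1$. Hence $\|\zeta_i\|_{\mathsf K}\le\sqrt n\,\eta R+R\le2R$ on $\mathcal E$.

Given all inputs, the $\xi_i$ are independent, and Hoeffding's lemma yields $\mathbb E\exp\langle h,\xi_i\rangle\le\exp(\|h\|_{\mathsf K}^2/2)$. For such vectors, any fixed $h$ and linear map $\Gamma$, and $u>0$,
$$\mathbb P\big(|\langle h,\xi_i\rangle|>\sqrt{2u}\,\|h\|_{\mathsf K}\big)\le2e^{-u},\qquad\mathbb P\big(\|\Gamma\xi_i\|_{\mathsf K}>\|\Gamma\|_2+\sqrt{2u}\,\|\Gamma\|\big)\le e^{-u}.\tag{2.8}$$
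The second bound follows from [8, Theorem 2.1].

The functions $\bar f_i$ are barely regularized. We regularize them afterwards with the help of the target inputs, in the spirit of pseudo-labeling [20]. The next lemma provides the filter. Its operator $M$ takes the place of the importance weights.

**Lemma 2.2.** *Let $W>0$, $N>0$, $U\ge0$ and $H\ge N-U$ be self-adjoint operators on $V$. Put*
$$M=(W^{1/2}HW^{1/2})_+,\qquad D=W^{-1/2}MW^{-1/2},\qquad\Phi=(D+U)^{-1}D.$$
*Then $|h-\Phi h|_N\le|h|_U$ and $|\Phi W^{1/2}h|_N\le|h|_M$ for all $h\in V$.*

*Proof.* Since $D\ge H$, the operator $G=D+U$ satisfies $G\ge N$. From $0\le U,D\le G$ we get $UG^{-1}U\le U$ and $DG^{-1}D\le D$. Therefore $|h-\Phi h|_N\le|G^{-1}Uh|_G\le|h|_U$. Likewise $|\Phi W^{1/2}h|_N\le|W^{1/2}h|_D=|h|_M$. □

## 3 Error Estimate of the Adaptive Nyström Subsampling

Let $\Lambda=\{2^{5-j}:1\le j\le5+\lceil\log_2n\rceil\}$. For $\lambda>0$, let $Q_\lambda$ be the orthogonal projection onto the span of the eigenvectors of $A$ in $V$ with eigenvalues at most $\lambda$. The scalar inequality
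$$u+\lambda\le4u-2\lambda+3\lambda\mathbf 1_{\{u\le\lambda\}},\qquad u\ge0,\tag{3.1}$$
allows us to apply Lemma 2.2 with
$$W=W_0,\qquad N=A+\lambda,\qquad U=3\lambda Q_\lambda,\qquad H=4A-2\lambda.$$
Denote the resulting operators by $M_\lambda$ and $\Phi_\lambda$, and write $|\cdot|_\lambda=|\cdot|_{A+\lambda}$. For $\lambda=2^{5-j}$ put
$$f^\lambda=\Phi_\lambda\bar f_0,\qquad v_\lambda=\|M_\lambda\|_1^{1/2}+\big(2R+\sqrt{2t+4\log j}\big)\|M_\lambda\|^{1/2}.$$
The parameter is chosen by Lepskii's balancing principle, with $\lambda$-dependent norms as in [1]:
$$\hat\lambda=\max\big\{\lambda\in\Lambda:\ |f^\lambda-f^{\lambda'}|_{\lambda'}\le4v_{\lambda'}\text{ for all }\lambda'\in\Lambda,\ \lambda'\le\lambda\big\},\qquad\hat f=f^{\hat\lambda}.$$

**Theorem 3.1.** *Assume (2.1)–(2.4). Let $\ell_n=1$ if $p>2$ and $\ell_n=\log\log n$ if $p\le2$. Define $\lambda_n$ by*
$$\lambda_n^{1+\tau_1}\varphi(\lambda_n)^2=\ell_n/n,$$
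*and suppose that*
$$32\,\epsilon\,\varphi(u)/u\le\varphi(\lambda_n)\quad\text{for }\lambda_n\le u\le1.\tag{3.2}$$
*Then for $n\ge n_0$, with probability at least $1-\delta$,*
$$\|\hat f-f_q\|_T\le C\sqrt{\lambda_n}\,\varphi(\lambda_n),\qquad\|\hat f-f_q\|_{\mathsf K}\le C\varphi(\lambda_n)+R\sqrt\eta.$$
*Here $C$ depends only on $R,p,b,\gamma,c_0$, and $n_0$ depends also on $\varphi$ and $\delta$. Condition (3.2) holds whenever $m\ge n\ge n_0$.*

The proof rests on three lemmas. Put $\Delta_\lambda=\sqrt{3\lambda}\,\|Q_\lambda f_q\|_{\mathsf K}$.

**Lemma 3.2.** *On $\mathcal E$, outside an event of probability at most $2e^{-t}$,*
$$|\hat f-Pf_q|_\lambda\le3\Delta_\lambda+5v_\lambda\quad\text{for all }\lambda\in\Lambda.$$
*In particular, $\|\hat f-Pf_q\|_{\mathsf K}\le6R$.*

*Proof.* Combine Lemma 2.2, (2.7), and (2.8) with $u=t+2\log j$. Outside an event of probability at most $\sum_jj^{-2}e^{-t}$, this gives $|f^\lambda-Pf_q|_\lambda\le\Delta_\lambda+v_\lambda$ for all $\lambda\in\Lambda$. For $\lambda\le\hat\lambda$ the claim now follows from the triangle inequality.

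Let $\lambda>\hat\lambda$. By Weyl's monotonicity principle, $v_\lambda$ is non-increasing in $\lambda$. The ratio $\Delta_\lambda/\sqrt\lambda$ is non-decreasing. Since $2\hat\lambda$ fails the test, some $\lambda'\le\hat\lambda$ satisfies
$$4v_{\lambda'}<|f^{2\hat\lambda}-f^{\lambda'}|_{\lambda'}\le2\Delta_{2\hat\lambda}+2v_{\lambda'}.$$
Thus $v_{\hat\lambda}\le v_{\lambda'}<\Delta_{2\hat\lambda}$, and
$$|\hat f-Pf_q|_\lambda\le(\lambda/\hat\lambda)^{1/2}\,2\Delta_{2\hat\lambda}\le3\Delta_\lambda.$$
For the last assertion take $\lambda=16$, where $M_\lambda=0$ and $v_\lambda=0$. □

**Lemma 3.3.** *On $\mathcal E$, for $0<\lambda\le1/2$,*
$$\|Q_\lambda f_q\|_{\mathsf K}\le\varphi(2\lambda)+2\epsilon\varphi^*+R\eta/\sqrt\lambda,\qquad\varphi^*:=\sup_{2\lambda\le u\le1}\varphi(u)/u.$$

*Proof.* We use a spectral gap argument of Davis–Kahan type [3]. Let $Q=Q_\lambda$ and $g_j=L_T^{-j}\mathbf 1_{(2\lambda,1]}(L_T)f_q$. Then $\|f_q-g_0\|_{\mathsf K}\le\varphi(2\lambda)$, and
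$$\|g_{j+1}\|_{\mathsf K}\le(2\lambda)^{-j}\varphi^*,\qquad\|(I-P)g_{j+1}\|_{\mathsf K}\le\sqrt\eta\,R\,(2\lambda)^{-j-1}.$$
Since $g_j=L_Tg_{j+1}$,
$$Qg_j=AQg_{j+1}+Q(L_T-\hat L_T)g_{j+1}+Q\hat L_T(I-P)g_{j+1}.$$
We have $\|Q\hat L_T^{1/2}\|\le\sqrt\lambda$. Together with (2.5) this gives
$$\lambda^j\|Qg_j\|_{\mathsf K}\le\lambda^{j+1}\|Qg_{j+1}\|_{\mathsf K}+2^{-j}\Big(\epsilon\varphi^*+\frac{R\eta}{2\sqrt\lambda}\Big).$$
Sum over $j\ge0$ and use $\lambda^j\|g_j\|_{\mathsf K}\to0$. □

**Lemma 3.4.** *Let $\pi$ be a probability measure, and let $w\ge0$ satisfy $\int w^p\,d\pi\le b^{p-1}$ ($w\le b$ if $p=\infty$). Let $\Pi$ be the orthogonal projection onto a closed subspace of $\mathcal H_{\mathsf K}$. On this subspace let $F=I+n\Pi L_\pi\Pi$, and let $H$ be bounded and self-adjoint, with*
$$H\le\Pi L_{w\pi}\Pi-\lambda,\qquad\operatorname{rank}H_+\le d,$$
*where $\lambda>0$ and $d\ge1$. Then $M=(F^{-1/2}HF^{-1/2})_+$ satisfies*
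$$n\|M\|_r\le b\,\lambda^{-\kappa}d^{(1/r-\kappa)_+},\qquad r=1,2,\infty.$$

*Proof.* Let $\nu_j$ be the positive eigenvalues of $nM$. For $u\ge0$, the number of $\nu_j>u$ is the largest dimension of a subspace on which $H-(u/n)F$ is positive definite. For $u=0$ this number is at most $d$. For $u>0$ we have
$$H-(u/n)F\le\Pi L_{w\mathbf 1_{\{w>u\}}\pi}\Pi-\lambda.$$
The trace of the first operator on the right is at most $\int_{w>u}w\,d\pi$. Therefore
$$\#\{j:\nu_j>u\}\le\lambda^{-1}\int_{w>u}w\,d\pi.$$
If $p=\infty$, this gives $\nu_j\le b$. Otherwise, integration against $(p-1)u^{p-2}du$ gives $\sum\nu_j^{p-1}\le b^{p-1}/\lambda$. It remains to compare the $\ell_r$-norm with the $\ell_{p-1}$-(quasi)norm on sequences with at most $d$ terms. □

*Proof of Theorem 3.1.* We have $\lambda_n\to0$, and (2.1) gives $\lambda_n^{2+\tau_1}\ge1/(R^2n)$. So for large $n$ there is $\lambda\in\Lambda\cap(\lambda_n/4,\lambda_n/2]$. By (3.2), $\epsilon\le\lambda/8$. Note also that $\eta\le n^{-1/2}\le\sqrt{\lambda_n}\varphi(\lambda_n)$. Lemma 3.3, applied at $\lambda_n/2$, now yields
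$$\Delta_\lambda\le\Delta_{\lambda_n/2}\le C\sqrt{\lambda_n}\,\varphi(\lambda_n).$$

To bound $v_\lambda$, put $B=b(8/\lambda)^\kappa$ and $w=\beta\mathbf 1_{\{\beta\le B\}}$. Let $\pi$ be the empirical measure of the inputs of block $0$. Markov's inequality gives $\rho_T(\beta>B)\le\lambda/8$, so $L_T\le L_{w\rho_S}+\lambda/8$. Proposition 2.1, with $z=\sqrt{w(x)}\,\mathsf K_x$, gives $L_{w\rho_S}\le2L_{w\pi}+\lambda/8$. If $p<\infty$, then $w^p\le8Bb^{p-1}/\lambda$, and Chernoff's inequality gives $\int w^pd\pi\le2b^{p-1}$.

The last two bounds fail with probability at most
$$128\lambda^{-1}e^{-n\lambda/(80B)}+e^{-n\lambda/(24B)}.$$
Since $\kappa\le\tau_1$, we have $n\lambda/B\ge cn^{1/(2+\tau_1)}$. Hence this probability is below $e^{-t}$ for large $n$.

On the remaining part of $\mathcal E$ we have $\hat L_T\le2L_{w\pi}+3\lambda/8$, and so
$$(4A-2\lambda)/8\le PL_{w\pi}P-\lambda/16.$$
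By (2.3) and (2.5), $A$ has at most $c_0(4/\lambda)^\gamma$ eigenvalues above $\lambda/2$. Lemma 3.4 therefore gives
$$n\|M_\lambda\|_1\le C\lambda^{-\tau_1},\qquad n\|M_\lambda\|\le C\lambda^{-\kappa}.$$
In the definition of $v_\lambda$, the index is $j=5+\log_2(1/\lambda)$. If $p>2$, then $\tau_1>\kappa$, and $\lambda^{-\kappa}(t+\log j)\le\lambda^{-\tau_1}$ for large $n$. If $p\le2$, then $\tau_1=\kappa$, and $t+\log j\le C\ell_n$ for large $n$. In both cases
$$v_\lambda^2\le C\ell_n\lambda^{-\tau_1}/n\le C\lambda_n\varphi(\lambda_n)^2.$$
For $h\in V$ we have $\|h\|_T\le|h|_\lambda$, because $\epsilon\le\lambda$, and $\sqrt\lambda\|h\|_{\mathsf K}\le|h|_\lambda$. Both error bounds follow from Lemma 3.2 and (2.6). The total failure probability is at most $10e^{-t}$.

Finally, let $m\ge n$ and $u\ge\lambda_n$. Then
$$\epsilon\varphi(u)/u\le(1+\sqrt t)R(n\lambda_n)^{-1/2}\le(1+\sqrt t)R\lambda_n^{\tau_1/2}\varphi(\lambda_n),$$
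which gives (3.2) for large $n$. □

**Remark 3.1.** For $p=\infty$ and $\gamma=1$ we have $\lambda_n=\theta^{-1}(n^{-1/2})$. If moreover $\varphi\in\mathcal F_{1/2}$, then $\sqrt\eta\le n^{-1/4}\le C\varphi(\lambda_n)$. So $\hat f$ attains both rates of [14, Theorem 5.1] without the last term in (1.1); if $m<n$, one discards labeled pairs. For $\varphi(u)=Ru^s$, that term is harmless only when $m_\beta,n_\beta\gtrsim n^{1+1/s}$, whereas (3.2) asks for $m\gtrsim n^{\max\{s,1\}/(s+1)}$.

Unbounded derivatives are treated with known weights in [4, 5, 12]. In [11] the weights are estimated, and capacity-independent rates are obtained for $p>2$ under a source condition on a relative density ratio. These works choose the parameter a priori. The case $f_q\notin\mathcal H_{\mathsf K}$, studied in [15], is not considered here.

## 4 A Lower Bound for A Posteriori Error Estimates

Fix $\mathsf K$, $\rho_S$ and $\rho_T$, with no relation assumed between the two measures.

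**Definition 4.1.** *A pair $(\tilde f,\tilde r)$ computed from the data is a certificate in the norm $\|\cdot\|_\star$ if $\mathbb P(\|\tilde f-f_q\|_\star\le\tilde r)\ge1-\delta$ for every $\rho(y|x)$ with $|y|\le1$ and $f_q\in\mathcal B_R$.*

In statistical terms, a certificate is an honest confidence ball. We shall see that its size is governed by
$$r_\star^2=\sup\Big\{\sum_j\|g_j\|_\star^2:\ \ g_j=L_T^{1/2}\mu_j,\ \ \sum_j\|\mu_j\|_{\mathsf K}^2\le1,\ \ n^2\sum_{i,j}\langle g_i,g_j\rangle_S^2\le1\Big\}.\tag{4.1}$$
The supremum is taken over finite families. When $L_S$ and $L_T$ commute, (4.1) is an extremal problem familiar from signal detection [9]. Under covariate shift they need not commute.

**Theorem 4.1.** *Let $(\tilde f,\tilde r)$ be any certificate in $\|\cdot\|_\star$, even one that knows $\rho_S$ and $\rho_T$. If the labels are fair signs independent of the inputs, so that $f_q=0$, then*
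$$\mathbb P\Big(\tilde r\ge\frac{\min\{R,1\}}{16}\,r_\star\Big)\ge\frac78-2\delta.$$

The function $f_q=0$ satisfies every source condition. Thus no amount of smoothness guarantees a certified error of smaller order than $r_\star$.

*Proof.* Take a family in (4.1) with $\sum\|g_j\|_\star^2\ge r_\star^2/4$. Mixing the family by an orthogonal matrix preserves all three sums in (4.1). We may therefore assume that the $g_j$ are orthogonal for $\|\cdot\|_\star$.

Put $c=\min\{R,1\}/4$, and for a sign vector $\sigma$ let $f_\sigma=c\sum\sigma_jg_j$. All $f_\sigma$ have the same norm $\varrho=\|f_\sigma\|_\star\ge cr_\star/2$. The set $\mathcal S=\{\sigma:\|\sum\sigma_j\mu_j\|_{\mathsf K}\le2\}$ is symmetric and, by Markov's inequality, contains at least $3/4$ of all sign vectors. For $\sigma\in\mathcal S$ we have $f_\sigma\in\mathcal B_R$ and $|f_\sigma|\le1/2$.

Let $\mathbb P_\sigma$ be the law of the data with labels $\pm1$ of conditional mean $f_\sigma$. Let $\bar{\mathbb P}$ be the average of these laws over $\mathcal S$, and let $\mathbb P_0$ correspond to fair signs. One labeled pair has likelihood ratio $1+yf_\sigma(x)$. Put $G=(n\langle g_i,g_j\rangle_S)_{i,j}$. Using the symmetry of $\mathcal S$,
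$$\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E_{\mathcal S\times\mathcal S}(1+\langle f_\sigma,f_{\sigma'}\rangle_S)^{3n}-1\le\mathbb E_{\mathcal S\times\mathcal S}\big[\cosh(3c^2\sigma^\top G\sigma')-1\big]\le\frac{16}9\Big(\mathbb Ee^{3c^2\sigma^\top G\sigma'}-1\Big).$$
The last expectation is over all pairs of sign vectors. Replacing $\sigma'$ and then $\sigma$ by standard Gaussian vectors can only increase it. Since $\|G\|_2\le1$, it is at most
$$\det(I-9c^4G^2)^{-1/2}\le(1-9c^4)^{-1/2}\le(15/16)^{-1/2}.$$
Hence $\chi^2\le1/16$, and the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is at most $1/8$.

On the event $\{\|\tilde f\|_\star\le\tilde r<\varrho/2\}$ the ball misses every $f_\sigma$. So this event has $\bar{\mathbb P}$-probability at most $\delta$, and $\mathbb P_0$-probability at most $\delta+1/8$. Adding $\mathbb P_0(\|\tilde f\|_\star>\tilde r)\le\delta$ gives $\mathbb P_0(\tilde r<\varrho/2)\le2\delta+1/8$. □

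The next theorem evaluates $r_\star$ in the worst case. It also shows that the exponents in Theorem 3.1 are optimal.

**Theorem 4.2.** *(a) Under (2.2) and (2.3), with $C=C(p,b,\gamma,c_0)$,*
$$r_T\le Cn^{-1/(2+\tau_2)},\qquad r_{\mathsf K}\le Cn^{-1/(4+2\tau_2)}.$$

*There is a fixed kernel for which the following holds when $b\ge2^\kappa$ and $n$ is large. The marginals below satisfy (2.2), (2.3) and may depend on $n$, while $c>0$ does not depend on $n$.*

*(b) For some marginals, $r_T\ge cn^{-1/(2+\tau_2)}$ and $r_{\mathsf K}\ge cn^{-1/(4+2\tau_2)}$.*

*(c) Let $s\ge1/2$. For some marginals and every estimator $\tilde f\in\mathcal H_{\mathsf K}$, there is a label law satisfying (2.1) with $\varphi(u)=Ru^s$ under which, with probability at least $1/4$,*
$$\|\tilde f-f_q\|_T\ge cn^{-\frac{s+1/2}{2s+1+\tau_1}},\qquad\|\tilde f-f_q\|_{\mathsf K}\ge cn^{-\frac s{2s+1+\tau_1}}.$$

*Proof.* (a) Let $(g_j)$ be admissible in (4.1), and let $0<\lambda\le1$. Put $F=I+nL_S$, $H=L_T-\lambda/2$ and $M=(F^{-1/2}HF^{-1/2})_+$. Lemma 3.4, with $\pi=\rho_S$ and $w=\beta$, gives $n\|M\|_2\le C\lambda^{-\tau_2}$.

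The operator $\sum_jF^{1/2}g_j\otimes F^{1/2}g_j$ has the same Hilbert–Schmidt norm as the matrix $(\langle Fg_i,g_j\rangle_{\mathsf K})$, and this norm is at most $2$. Hence $\sum_j\langle Hg_j,g_j\rangle_{\mathsf K}\le2\|M\|_2$. Also $\sum_j\|\mathbf 1_{[0,\lambda]}(L_T)g_j\|_{\mathsf K}^2\le\lambda$. By (3.1),
$$\sum_j\big(\|g_j\|_T^2+\lambda\|g_j\|_{\mathsf K}^2\big)\le C\lambda^{-\tau_2}/n+3\lambda^2.$$
Take $\lambda=n^{-1/(2+\tau_2)}$.

For (b) and (c), let $X=\mathbb Z$, and define
$$e_0=2^{-1/2},\qquad e_i(x)=2^{-1/2}\operatorname{sgn}(x)\mathbf 1_{\{|x|=i\}}\quad(i\ge1),\qquad\mathsf K(x,x')=\sum_{i\ge0}e_i(x)e_i(x').$$
The $e_i$ form an orthonormal basis of $\mathcal H_{\mathsf K}$. Given a small $\lambda$ and an integer $1\le d\le\lambda^{-\gamma}/4$, put $B=(2d\lambda)^{-\kappa}\ge1$. Give each of the points $\pm1,\dots,\pm d$ target mass $\lambda$ and source mass $\lambda/B$. Place the remaining masses at $0$.

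Then $L_Te_0=e_0/2$. For $1\le i\le d$ we have $L_Te_i=\lambda e_i$ and $L_Se_i=(\lambda/B)e_i$, and the other eigenvalues vanish. So (2.3) holds. For $p<\infty$ we have $\int\beta^pd\rho_S\le1+2d\lambda B^{p-1}=2$, and for $p=\infty$ we have $\beta\equiv1$. So (2.2) holds as well.

For $r\in\{1,2\}$, choose $d=\lfloor\lambda^{-\gamma}/4\rfloor$ if $\kappa<1/r$, and $d=1$ otherwise. Then $Bd^{1/r}\asymp\lambda^{-\tau_r}$.

(b) Take $r=2$ and $g_j=\sqrt{\lambda/d}\,e_j$ for $1\le j\le d$. This family is admissible if $n\lambda^2\le B\sqrt d$, which holds for $\lambda=cn^{-1/(2+\tau_2)}$. It gives $r_T\ge\lambda$ and $r_{\mathsf K}\ge\sqrt\lambda$.

(c) Take $r=1$ and $\lambda=n^{-1/(2s+1+\tau_1)}$. Let the labels be $\pm1$ with conditional mean $f_\sigma=h\sum_{i=1}^d\sigma_ie_i$, where $h=c\lambda^s/\sqrt d$ and $c\le\min\{R,1\}$. Then (2.1) holds and $f_\sigma^2\le1/2$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is at most $3n\cdot8h^2\lambda/B$. This is at most $1/8$ for small $c$, so by Pinsker's inequality the total variation distance is at most $1/4$. For uniformly random $\sigma$, the sign of $\langle\tilde f,e_i\rangle_{\mathsf K}$ therefore differs from $\sigma_i$ with probability at least $3/8$.

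It follows that, for some $\sigma$, at least $d/8$ signs are wrong with probability at least $1/4$. Each wrong sign contributes at least $h^2$ to $\|\tilde f-f_\sigma\|_{\mathsf K}^2$ and at least $\lambda h^2$ to $\|\tilde f-f_\sigma\|_T^2$. □

**Remark 4.1.** The reduction of confidence balls to testing, and the estimation of the loss from a separate part of the sample, are classical in the absence of a shift; see [2, 10, 17]. A variational description of the minimax *estimation* risk for general designs is given in [16].

## 5 Main Result

We now use blocks $1$ and $2$ to bound the error of $\hat f$. On $V$ put
$$\Omega=2A+n^{-1},\qquad N_T=\Omega,\qquad N_{\mathsf K}=I,\qquad W=W_1+W_2.$$
Fix $\star\in\{T,\mathsf K\}$. For $\alpha\in\Lambda$, apply Lemma 2.2 with this $W$ and with
$$N=N_\star,\qquad U=\alpha\Omega^{-1},\qquad H=H_\alpha:=N_\star-\alpha\Omega^{-1}.$$
Select the $\alpha\in\Lambda$ that minimizes
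$$\omega=R\sqrt\alpha+2(R+\sqrt t)\,\|M\|_2^{1/2}.$$
This choice does not involve the labels. With the corresponding $\Phi$ and $\omega$, define
$$Z=\big\langle N_\star(\Phi\bar f_1-\hat f),\ \Phi\bar f_2-\hat f\big\rangle_{\mathsf K},\qquad\hat r_\star=\sqrt{Z_+}+5\omega+R\eta_\star.$$
The numbers $\hat r_T$ and $\hat r_{\mathsf K}$ are computed from the data, $k$, $R$ and $\delta$ alone.

**Theorem 5.1.** *Let $\rho_S$ and $\rho_T$ be arbitrary, possibly mutually singular. Assume $f_q\in\mathcal B_R$, condition (2.4), and $m\ge10n(t+\log(16n))$. Then with probability at least $1-\delta$, for both $\star=T$ and $\star=\mathsf K$,*
$$\|\hat f-f_q\|_\star\ \le\ \hat r_\star\ \le\ 2\|\hat f-f_q\|_\star+C\,(r_\star+\eta_\star),\tag{5.1}$$
*where $C$ depends only on $R$ and $\delta$.*

*If also (2.1)–(2.3) hold and $n\ge n_0$, then with probability at least $1-\delta$,*
$$\begin{aligned}\|\hat f-f_q\|_T&\le\hat r_T\le C'\big(\sqrt{\lambda_n}\,\varphi(\lambda_n)+n^{-1/(2+\tau_2)}\big),\\ \|\hat f-f_q\|_{\mathsf K}&\le\hat r_{\mathsf K}\le C'\big(\varphi(\lambda_n)+n^{-1/(4+2\tau_2)}\big).\end{aligned}\tag{5.2}$$
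*Here $\lambda_n$ and $n_0$ are as in Theorem 3.1, and $C'=C'(R,\delta,p,b,\gamma,c_0)$.*

For $\delta\le1/8$, Theorem 4.1 shows that the term $r_\star$ in (5.1) is necessary for every kernel and every pair of marginals. In the target norm, the additional term satisfies $\eta_T\le r_T/\|L_T\|$. To see this, take in (4.1) the single function $n^{-1/2}L_T^{1/2}\mu$, with $\mu$ a leading unit eigenvector of $L_T$.

Two lemmas relate the computable quantity $\omega$ to $r_\star$. On $V$ put
$$F=I+nPL_SP,\qquad\bar M_\alpha=(F^{-1/2}H_\alpha F^{-1/2})_+.$$
These operators depend only on block $0$ and the target sample.

**Lemma 5.2.** *Conditionally on block $0$ and the target sample,*
$$\mathbb E\,\|(W^{1/2}H_\alpha W^{1/2})_+\|_2^2\le100\,\|\bar M_\alpha\|_2^2.$$

*Proof.* We use the leave-one-out argument of [13]. Let $z_1,\dots,z_n$ be the vectors $P\mathsf K_{x_j}$ of block $i\in\{1,2\}$, and let $z=z_{n+1}$ be an independent copy. Put $W'=(W_i^{-1}+z\otimes z)^{-1}$, so that $W'\le W_i$.

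The Sherman–Morrison formula gives $W_iz=(1+\langle W_iz,z\rangle)W'z$, and the scalar factor lies in $[1,2]$. By exchangeability,
$$\mathbb E[W_iPL_SPW_i]\le4\,\mathbb E[W'z\otimes W'z]=\frac4{n+1}\mathbb E\Big[W'\Big(\sum_{j\le n+1}z_j\otimes z_j\Big)W'\Big]\le\frac4n\,\mathbb EW_i.$$
Since $W_i^2\le W_i$, we obtain $\mathbb E[W_iFW_i]\le5\,\mathbb EW_i$.

Put $Y_i=F^{1/2}W_iF^{1/2}$. For a unit vector $h$,
$$\mathbb E\|Y_ih\|_{\mathsf K}^2\le5\,\mathbb E\langle Y_ih,h\rangle_{\mathsf K}\le5\big(\mathbb E\|Y_ih\|_{\mathsf K}^2\big)^{1/2}.$$
Thus $\mathbb EY_i^2\le25$, and $Y=Y_1+Y_2$ satisfies $\mathbb EY^2\le100$.

Finally, $H_\alpha\le F^{1/2}\bar M_\alpha F^{1/2}$. Weyl's principle and the Cauchy–Schwarz inequality give
$$\|(W^{1/2}H_\alpha W^{1/2})_+\|_2^2\le\operatorname{tr}(\bar M_\alpha Y\bar M_\alpha Y)\le\operatorname{tr}(\bar M_\alpha^2Y^2).$$
Taking expectations completes the proof. □

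By Proposition 2.1 with $a=1/n$ and the assumption on $m$, with probability at least $1-e^{-t}$,
$$PL_TP\le\Omega\le4PL_TP+3/n\quad\text{on }V.\tag{5.3}$$
We always have $\Omega\le3$, and so $\bar M_{16}=0$. Hence there is a smallest $\alpha_\star\in\Lambda$ with $\|\bar M_{\alpha_\star}\|_2<\alpha_\star$.

**Lemma 5.3.** *If (2.5) and (5.3) hold, then $\alpha_\star\le C(r_\star^2+\eta_\star^2)$ with an absolute constant $C$.*

*Proof.* If $\alpha_\star=\min\Lambda$, then $\alpha_\star\le1/n\le\eta_\star^2$. Otherwise $\alpha=\alpha_\star/2$ satisfies $\|\bar M_\alpha\|_2\ge\alpha$. From the eigenvectors of $\bar M_\alpha$ we shall build an admissible family for (4.1).

Let $\nu_j$ be the positive eigenvalues of $\bar M_\alpha$, with orthonormal eigenvectors $\psi_j$. Put $h_j=(\nu_j/\|\bar M_\alpha\|_2)^{1/2}F^{-1/2}\psi_j$. The matrix $(\langle Fh_i,h_j\rangle_{\mathsf K})$ has Hilbert–Schmidt norm $1$ and dominates $(n\langle h_i,h_j\rangle_S)$. Moreover,
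$$\sum_j|h_j|_{N_\star}^2=\|\bar M_\alpha\|_2+\alpha\sum_j|h_j|^2_{\Omega^{-1}}\ge\alpha\Big(1+\sum_j|h_j|^2_{\Omega^{-1}}\Big).$$
Divide all $h_j$ by the square root of the last bracket. The rescaled family satisfies
$$\sum_j|h_j|_{N_\star}^2\ge\alpha,\qquad\sum_j|h_j|_{\Omega^{-1}}^2\le1,\qquad[h]\le1,\tag{5.4}$$
where $[h]=(n^2\sum_{i,j}\langle h_i,h_j\rangle_S^2)^{1/4}$. The quantity $[h]$ is $\sqrt n$ times the Schatten $4$-norm of the map $(a_j)\mapsto\sum a_jh_j\in L_{2,\rho_S}$. It therefore obeys the triangle inequality, and $[h]^2\le n\sum\|h_j\|_S^2$.

Define $J:\mathcal H_{\mathsf K}\oplus V\to V$ by $J(\mu,\chi)=2PL_T^{1/2}\mu+\sqrt{3/n}\,\chi$. By (5.3), $JJ^*\ge\Omega$. So the pairs $(\mu_j,\chi_j)=J^*(JJ^*)^{-1}h_j$ satisfy
$$J(\mu_j,\chi_j)=h_j,\qquad\sum_j\big(\|\mu_j\|_{\mathsf K}^2+\|\chi_j\|_{\mathsf K}^2\big)\le1.$$
Put $g_j=L_T^{1/2}\mu_j$. Then $2g_j-h_j=2(I-P)L_T^{1/2}\mu_j-\sqrt{3/n}\,\chi_j$. From (2.4) and (2.5),
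$$\sum_j\|2g_j-h_j\|_S^2\le7/n,\qquad\sum_j\|2g_j-h_j\|_\star^2\le7\eta_\star^2.$$
Consequently $2[g]\le1+\sqrt7<4$, and the family $(g_j/2)$ is admissible in (4.1). It follows that
$$\Big(\sum_j\|h_j\|_\star^2\Big)^{1/2}\le4r_\star+\sqrt7\,\eta_\star.$$
For $\star=\mathsf K$, this and (5.4) prove the claim. For $\star=T$, note that $\sum\|h_j\|_{\mathsf K}^2\le3$ because $\Omega\le3$. Then (5.3) and (5.4) give $\alpha\le4\sum\|h_j\|_T^2+9/n$, and the claim follows again. □

*Proof of Theorem 5.1.* We work on $\mathcal E$, with (5.3) and the conclusion of Lemma 3.2 in force. Condition on all inputs and on the labels of block $0$. Then $\hat f$, $\alpha$, $\Phi$ and $\omega$ are fixed, while $\xi_1$ and $\xi_2$ are independent and satisfy (2.8).

By (2.7), for $i=1,2$,
$$N_\star^{1/2}(\Phi\bar f_i-\hat f)=h+a_i+\Gamma_i\xi_i,$$
where
$$h=N_\star^{1/2}(Pf_q-\hat f),\qquad\Gamma_i=N_\star^{1/2}\Phi W_i^{1/2},\qquad a_i=N_\star^{1/2}(\Phi-I)Pf_q+\Gamma_i\zeta_i.$$
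The operator $W^{-1/2}W_i^{1/2}$ is a contraction. Lemma 2.2 therefore gives $\|\Gamma_i\|^2\le\|\Gamma_i\|_4^2\le\|M\|_2$. The left inequality in (5.3) and $f_q\in\mathcal B_R$ give $|Pf_q|_{\Omega^{-1}}\le R$. By Lemma 2.2 again,
$$\|a_i\|_{\mathsf K}\le R\sqrt\alpha+2R\|M\|_2^{1/2}\le\omega.$$

Write $E=\|h\|_{\mathsf K}$. By (2.8), outside an event of probability at most $4e^{-t}$,
$$|\langle h+a_1,\Gamma_2\xi_2\rangle|\le(E+\omega)\omega,\qquad|\langle h+a_2,\Gamma_1\xi_1\rangle|\le(E+\omega)\omega.$$
Next apply (2.8) first to $\xi_2$ given $\xi_1$, and then to $\xi_1$. We have $\|\Gamma_2^*\Gamma_1\|_2\le\|M\|_2$ and $t\ge2$. So outside an event of probability at most $3e^{-t}$,
$$|\langle\Gamma_1\xi_1,\Gamma_2\xi_2\rangle|\le\sqrt{2t}\,(1+\sqrt{2t})\|M\|_2\le\omega^2.$$
Expanding $Z$, we obtain $|Z-E^2|\le4E\omega+4\omega^2$. This means
$$(E-2\omega)^2-8\omega^2\le Z\le(E+2\omega)^2,$$
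and hence
$$E\le\sqrt{Z_+}+5\omega\le E+7\omega.\tag{5.5}$$

We have $\|\hat f-Pf_q\|_\star\le E$, by (5.3) when $\star=T$. So (5.5) and (2.6) give the left inequality in (5.1).

For the right inequality, $E\le\|\hat f-f_q\|_{\mathsf K}$ when $\star=\mathsf K$. When $\star=T$, relations (5.3), (2.6) and Lemma 3.2 give
$$E\le2\|\hat f-Pf_q\|_T+6R\sqrt{3/n}\le2\|\hat f-f_q\|_T+13R\eta_T.$$

It remains to bound $\omega$. The value $\alpha_\star$ does not depend on blocks $1$ and $2$. By Lemma 5.2 and Markov's inequality, outside an event of unconditional probability at most $e^{-t}$,
$$\|(W^{1/2}H_{\alpha_\star}W^{1/2})_+\|_2\le10e^{t/2}\alpha_\star.$$
Since $\omega$ is a minimum over $\Lambda$, Lemma 5.3 gives $\omega\le C\sqrt{\alpha_\star}\le C(r_\star+\eta_\star)$. This proves (5.1).

The bounds (5.2) follow from (5.1), Theorem 3.1 and Theorem 4.2(a), because $\eta_T=n^{-1/2}$ and $\eta_{\mathsf K}\le n^{-1/4}$.

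The exceptional events have probability at most $10e^{-t}$ for Section 3 (including $\mathcal E$), $e^{-t}$ for (5.3), and $8e^{-t}$ for each norm. Their total is $27e^{-t}<\delta$. □

**Remark 5.1 (which rates can be certified).** Let $\varphi(u)=Ru^s$ with $s\ge1/2$, and let $\delta\le1/8$ and $b\ge2^\kappa$. By Theorems 4.1 and 4.2, both terms in each line of (5.2) are unavoidable in the worst case, apart from the factor $\ell_n$ when $p\le2$. Comparing exponents, the minimax rate can be certified exactly when $s\le s_T$ in the target norm, and when $s\le s_{\mathsf K}$ in the kernel norm, where
$$s_T=\frac{\tau_1}{\tau_2}-\frac12,\qquad s_{\mathsf K}=\frac{1+\tau_1}{2(1+\tau_2)}.$$
For $p\le2$ and $s=1/2$ this statement is up to the iterated logarithm. In the capacity-independent setting of [14], where $\gamma=1$, the thresholds are as follows.

| Moment of $\beta$ | $s_T$ | $s_{\mathsf K}$ |
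|---|---|---|
| $1<p\le2$ | $1/2$ | $1/2$ |
| $2\le p\le3$ | $p-3/2$ | $1-1/p$ |
| $3\le p\le\infty$ | $3/2$ | $2/3$ |

For $2<p<3$ the shift leaves the learning rates unchanged, but it narrows the range in which they can be confirmed.

On $\mathcal F_{1/2}$ the rate $\sqrt{\lambda_n}\varphi(\lambda_n)$ is never faster than $n^{-3/8}$, and for $p>2$ this order occurs at $\varphi(u)=Ru$. So the target-norm rates can be certified on all of $\mathcal F_{1/2}$ if and only if $p\ge5/2$.

The kernel-norm rates with $s>2/3$ cannot be certified even under the hypotheses that [14] places on $\beta$. Indeed, for $p=\infty$ the example in Theorem 4.2 has $\beta\equiv1$, which is an eigenfunction of $L_S$ with eigenvalue $1/2$.

**Remark 5.2 (related work).** The closest result under covariate shift is due to Hou and Xia [7]. They construct bootstrap confidence balls in $L_{2,\rho_T}$ around a truncated importance-weighted ridge estimator. They take $\beta$ as known and control the bias by undersmoothing or by a bias correction. Theorem 5.1 does not require $\beta$ to exist, covers both norms, adapts to $\varphi$, and is matched by a lower bound for each pair of marginals.

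For bounded $\beta$, the exponent $s+1/2$ can be certified between $1$ and $2$. This agrees with the classical doubling of smoothness for confidence balls without a shift [2, 17].

**Remark 5.3 (computational cost).** The algorithm evaluates the kernel $O((n+m)k)$ times. Forming $A$ and the operators $P\hat L_iP$ takes $O((n+m)/k)$ products of matrices of order $2k$. The remaining steps take $O(k^3\log n)$ operations.

For fixed $\delta$, take $k\asymp\sqrt n\log n$ and $m\asymp n\log n$. Then there are $O(n^{3/2}\log^2n)$ kernel evaluations and, with Strassen's multiplication, $O(n^{1.91})$ arithmetic operations. With ordinary multiplication the count is $n^2$ up to logarithms. These counts hold for every bounded kernel. The source condition on $\mathsf K_x$ in [14, Remark 5.1] is not used.

## 6 Conclusions

Under covariate shift, a Nyström algorithm can reach the learning rates of [14] without knowing the index function and without estimating the Radon–Nikodym derivative. The same algorithm can bound its own error from source labels and target inputs. The unavoidable overhead of such a bound is the quantity (4.1). The algorithm attains it for every kernel and every pair of marginals, up to a constant and the term $\eta_\star$. Under moment conditions on the derivative, this yields the exact range of smoothness in which optimal rates can be confirmed from the data.

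The certificates need the constant $R$ and a number of target inputs of order $n\log n$. We have not determined the smallest sufficient target sample, nor whether the factor $\log\log n$ is needed when $p\le2$.
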